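# The Root-n Law for the Skewness of Partial Sums of Arbitrary Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nasari and Ould-Haye showed that the skewness $\beta_n$ of the sample mean of a short or long memory linear process vanishes at the i.i.d. rate $n^{-1/2}$. We determine how much of this law survives when the coefficients are only square summable. If the i.i.d. innovations have finite skewness $\eta$, the $N$th largest of $|\beta_1|,|\beta_2|,\dots$ is always at most $13|\eta|/\sqrt N$. Up to the constant, this is optimal on every set of $N$ sample sizes. The reordering cannot be dropped: $\beta_n$ may vanish arbitrarily slowly while the central limit theorem holds. We also find the best limiting constants. Whenever $\sqrt n\beta_n$ converges, its limit is at most $|\eta|$ in modulus. For two-sided filters whose partial sums have regularly varying variance of index $1+2d$, $|d|<1/2$, the possible limits fill exactly the interval $[-|\eta|K(d),|\eta|K(d)]$, where $K(d)$ is explicit.

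## 1 Introduction

The skewness of a sample mean governs the first correction to its normal approximation. For i.i.d. data with skewness $\eta$ it equals $\eta/\sqrt n$. For dependent data it has to be distinguished from the marginal skewness, studied for instance by Bai and Ng (2005). Nasari and Ould-Haye (2020) considered linear processes whose coefficients are summable with nonzero sum, or behave like $ci^{d-1}$ with $0<d<1/2$. They proved that the skewness of the mean, and every odd normalized moment that exists, still vanishes at the rate $n^{-1/2}$. They also found that long memory reduces the limiting constant. Rates in the central limit theorem under other conditions on the coefficients are given by Dedecker, Merlevède and Rio (2009). The central limit theorem itself needs only that the variance of the partial sums tend to infinity (Ibragimov and Linnik (1971); see also Peligrad and Utev (2006)). It is therefore natural to ask whether the root-$n$ law needs any condition on the coefficients.

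We show that square summability is enough, provided that the sample sizes may be reordered. Examples show that neither the rate nor the need for reordering can be improved. We then give sharp bounds on the limiting constant. We know of no earlier root-$n$ bound, or sharp bound on the constant, that covers all square summable filters. Section 2 treats the rate (Theorems 1 and 2) and Section 3 the constant (Theorems 3 and 4). Section 4 gives numerical values, and the proofs are in Section 5.

## 2 The rate at which the skewness vanishes

Throughout, a *linear process* is
$$
X_t=\sum_{i\in\mathbb Z}a_i\varepsilon_{t-i},\qquad a_i\in\mathbb R,\qquad 0<\sum_i a_i^2<\infty, \tag{1}
$$
where the $\varepsilon_t$ are i.i.d. with mean zero, variance one and $\mathbb E|\varepsilon_1|^3<\infty$. It is *causal* if $a_i=0$ for $i<0$. Invertibility is never assumed. Put
$$
\eta=\mathbb E\varepsilon_1^3,\qquad S_n=X_1+\dots+X_n,\qquad s_n^2=\operatorname{Var}(S_n),\qquad \beta_n=\frac{\mathbb ES_n^3}{s_n^3}.
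$$
We always have $s_n>0$. If $\eta=0$ then $\beta_n=0$ for all $n$. The examples below therefore take $\eta\ne0$, and they work for every such innovation law.

**Theorem 1.** *Let $F$ be any set of $N\ge1$ positive integers.*

*(a) Every linear process satisfies*
$$
\min_{n\in F}|\beta_n|\le\frac{13|\eta|}{\sqrt N}. \tag{2}
$$
*If $p\ge3$ is odd and $\mathbb E|\varepsilon_1|^p<\infty$, then $\min_{n\in F}|\mathbb E(S_n/s_n)^p|\le C/\sqrt N$, where $C$ depends only on $p$ and $\mathbb E|\varepsilon_1|^p$.*

*(b) There is a causal moving average of finite order, with $\sum a_i\neq0$, for which*
$$
\min_{n\in F}|\beta_n|\ge\frac{|\eta|}{6\sqrt N}.
$$

*(c) There is an absolute constant $\rho>0$ such that, for every real sequence with $\sum c_n^2<\rho$, some causal linear process with bounded $s_n$ has $\beta_n=\eta c_n$ for all $n\ge1$.*

Since $F$ is arbitrary, (2) has the following immediate consequence.

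**Corollary 1.** *For every linear process, $\beta_n\to0$, and the $N$th largest of $|\beta_1|,|\beta_2|,\dots$ is at most $13|\eta|/\sqrt N$. In particular, for all $N\ge1$ and $x>0$,*
$$
\frac1N\,\#\{n\le N:\sqrt n|\beta_n|>x|\eta|\}\le\frac{169}{x^2},\qquad \sum_{n\le N}\beta_n^2\le169\,\eta^2\sum_{n\le N}\frac1n .
$$

**Remark 1.** By (a) and (b), the largest skewness that can be sustained on a set of sample sizes depends, up to a constant factor, only on the size of the set. By (a) and (c), the collection of all sequences $(\beta_n/\eta)$ contains a ball of $\ell^2$ and is contained in a ball of weak $\ell^2$. The constants $13$ and $1/6$ have not been optimized.

The next theorem describes what can happen at individual sample sizes. Its two upper bounds use standard arguments, and its point is that both are sharp.

**Theorem 2.** *(a) Every linear process satisfies $|\beta_n|\le|\eta|(2s_1/s_n)^{1/2}$. Conversely, let $v_n\to\infty$ be the standard deviations of the partial sums of any causal linear process, and let $0<\delta_n\to0$. Then there is a causal linear process with*
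$$
s_n\ge v_n/2\ \text{ for all }n,\qquad |\beta_n|>\delta_nv_n^{-1/2}\ \text{ for infinitely many }n.
$$

*(b) If $s_n^2\asymp n^{1+2d}$ with $-1/3<d<1/2$, then $\beta_n=O(n^{-1/2})$. For every $d\in(-1/2,-1/3]$ there is a causal linear process with $s_n^2\sim cn^{1+2d}$, $c>0$, and $\limsup\sqrt n|\beta_n|=\infty$.*

**Remark 2.** In (a), $v_n$ may tend to infinity as slowly as we wish; see (9). Hence $\beta_n$ can vanish arbitrarily slowly for a process that obeys the central limit theorem. A large variance does not restore the root-$n$ rate either. Starting from FARIMA$(0,d,0)$ with $0\le d<1/2$, we get a process with variance at least $cn^{1+2d}$ and with $|\beta_n|>\delta_nn^{-(1+2d)/4}$ infinitely often.

## 3 The limiting constant

For $0<r<1$ write
$$
\mathcal A_r(x_n)=(1-r)^2\sum_{n\ge1}r^{n-1}x_n,
$$
so that $\mathcal A_r(n)=1$. In terms of these means, independent data are extremal.

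**Theorem 3.** *For every linear process and every $0<r<1$,*
$$
|\mathcal A_r(\mathbb ES_n^3)|\le|\eta|\,\big[\mathcal A_r(s_n^2)\big]^{3/2}, \tag{3}
$$
*with equality for i.i.d. data. Moreover $\liminf\sqrt n\beta_n\le|\eta|$ and $\limsup\sqrt n\beta_n\ge-|\eta|$. In particular, if $\sqrt n\beta_n\to\kappa$, then $|\kappa|\le|\eta|$.*

When the growth of the variance is prescribed, the optimal constant is
$$
K(d)=\big[\Gamma(2+2d)\cos\pi d\big]^{3/2}\,
\frac{\Gamma(1+2d)\,\Gamma(1-d)\,\Gamma(1+\frac{3d}2)\,\Gamma(1-\frac{3d}2)}
{\Gamma(2+3d)\,\Gamma(1+d)\,\Gamma(1+\frac d2)^2\,\Gamma(1-\frac d2)^2}. \tag{4}
$$

**Theorem 4.** *Let $-1/2<d<1/2$.*

*(a) If $s_n^2$ is regularly varying with index $1+2d$ and $\sqrt n\beta_n\to\kappa$, then $|\kappa|\le|\eta|K(d)$. Here $K(0)=1$ and $K(d)<1$ for $d\ne0$.*

*(b) Every $\kappa$ with $|\kappa|\le|\eta|K(d)$ is the limit of $\sqrt n\beta_n$ for some linear process, in general two-sided, with $s_n^2\sim cn^{1+2d}$, $c>0$. If $d>-1/3$, this process can be chosen to have exactly the autocovariances of FARIMA$(0,d,0)$.*

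*(c) For FARIMA$(0,d,0)$ itself, $\sqrt n\beta_n\to\eta K(d)\cos(\pi d/2)$.*

**Remark 3.** For $0\le d<1/2$, Nasari and Ould-Haye (2020) express the limit $k(d)$ as a ratio of integrals. Part (c) evaluates it as $k(d)=\eta K(d)\cos(\pi d/2)$. Part (a) confirms, for arbitrary filters with regularly varying variance, their observation that long memory reduces the limit. Part (b) shows that the autocovariances and the innovation law do not determine the limit. It depends on the phase of the filter, whose influence on third moments is classical (Lii and Rosenblatt (1982)). We do not settle whether a *causal* filter with $d\neq0$ can have a limit larger in modulus than that of FARIMA$(0,d,0)$.

## 4 Numerical illustrations

The following values are obtained from (4).

| $d$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| optimal constant $K(d)$ | 1 | 0.976 | 0.894 | 0.724 | 0.417 |
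| FARIMA constant $k(d)/\eta$ | 1 | 0.964 | 0.850 | 0.645 | 0.337 |

For centered exponential innovations $\eta=2$, and the formula gives $k(0.2)=1.700$ and $k(0.4)=0.675$. These agree with the values computed numerically by Nasari and Ould-Haye (2020).

## 5 Proofs

For a sequence $x$ on $\mathbb Z$ let $(\tau_hx)(j)=x(j+h)$ and $\Delta_h=\tau_h-I$. Choose $\Phi$ with $\Delta_1\Phi=a$. The process is causal exactly when $\Phi$ is constant on $j\le0$. Put $b_h=\Delta_h\Phi$. For $n\ge1$ we have $b_n(j)=a_j+\dots+a_{j+n-1}$ and $S_n=\sum_jb_n(j)\varepsilon_{1-j}$. Hence
$$
s_n=\|b_n\|_2=\|b_{-n}\|_2,\qquad \beta_n=\eta\,T_n/s_n^3,\qquad T_n:=\sum_jb_n(j)^3 .
$$
With $A(\lambda)=\sum_j a_je^{\mathrm ij\lambda}$, the Fourier transform of $b_n$ is
$$
B_n(\lambda)=A(\lambda)\sum_{h=0}^{n-1}e^{-\mathrm ih\lambda}.
$$
This shows that $s_n>0$. For fixed $n$, both $s_n$ and $T_n$ are continuous functions of $a\in\ell^2$.

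If $\Phi(j)\to0$ as $|j|\to\infty$, the pure cubes in $T_n$ telescope, and
$$
T_n=3\sum_j\Phi(j)\Phi(j+n)\big(\Phi(j)-\Phi(j+n)\big). \tag{5}
$$
This cancellation is familiar from the Kármán–Howarth relation in turbulence.

### 5.1 Proof of Theorem 1

(a) We use the half of $F$ with the smallest variances to build an averaging operator, and apply it to the other half.

Let $G$ consist of $\lfloor N/2\rfloor$ elements of $F$ with the smallest values of $s_n$. Put
$$
F'=F\setminus G,\qquad s=\min_{n\in F'}s_n,\qquad H=\{0\}\cup G\cup(-G).
$$
Then $|F'|\ge N/2$, $|H|\ge N$, and $\|b_h\|_2\le s$ for $h\in H$. Define
$$
P=\frac1{|H|}\sum_{h\in H}\tau_h,\qquad \phi=\Phi-P\Phi=-\frac1{|H|}\sum_{h\in H}b_h .
$$
Thus $\|\phi\|_2\le s$, even if $\Phi$ is unbounded. Since shifts commute,
$$
b_n=Pb_n+w_n,\qquad w_n=\Delta_n\phi .
$$
For $n\in F'$ we have $\|w_n\|_2\le2s_n$. By the Cauchy–Schwarz inequality, $\|Pb_n\|_\infty\le s_n/\sqrt N$.

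Let $p\ge3$ be odd and put $R_p(n)=\sum_jw_n(j)^p$. Hölder's inequality and $\|\cdot\|_{p-1}\le\|\cdot\|_2$ give, for $n\in F'$,
$$
\Big|\sum_jb_n(j)^p-R_p(n)\Big|\le\|Pb_n\|_\infty\sum_{i=0}^{p-1}\|b_n\|_2^i\|w_n\|_2^{p-1-i}\le\frac{(2^p-1)s_n^p}{\sqrt N}. \tag{6}
$$
Because $p$ is odd, the two extreme terms in the binomial expansion of $R_p$ cancel:
$$
R_p(n)=\sum_{i=1}^{p-1}\binom pi(-1)^{p-i}\sum_j\phi(j+n)^i\phi(j)^{p-i}.
$$
In each inner sum one of the two exponents is at least $2$. So one factor lies in $\ell^1$ and the other in $\ell^2$. Young's inequality yields $\|R_p\|_{\ell^2(\mathbb Z)}\le(2^p-2)s^p$. Also $R_p(-n)=-R_p(n)$, and therefore
$$
\frac1{|F'|}\sum_{n\in F'}\frac{R_p(n)^2}{s_n^{2p}}\le\frac{(2^p-2)^2}{2|F'|}\le\frac{(2^p-2)^2}{N}. \tag{7}
$$
Put $t_p(n)=s_n^{-p}\sum_jb_n(j)^p$. Combining (6) and (7),
$$
\Big(\frac1{|F'|}\sum_{n\in F'}t_p(n)^2\Big)^{1/2}\le\frac{2^{p+1}-3}{\sqrt N}. \tag{8}
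$$
For $p=3$ this proves (2).

For higher moments, note that the $l$th cumulant of $S_n/s_n$ is $t_l(n)$ times that of $\varepsilon_1$, and that $|t_l(n)|\le1$ for $l\ge2$. Expand the $p$th moment in cumulants. Partitions with a singleton block contribute zero, and every other partition has a block of odd size at least $3$. Hence
$$
|\mathbb E(S_n/s_n)^p|\le C\sum_{3\le l\le p,\ l\text{ odd}}|t_l(n)|.
$$
The set $F'$ does not depend on $l$, so averaging over $F'$ and using (8) finishes the proof of (a).

(b), (c) Given $x=(x_n)_{n\ge1}\in\ell^2$, take $\Phi(1)=1$, $\Phi(n+1)=x_n$ for $n\ge1$, and $\Phi(j)=0$ for $j\le0$. The process is causal and $s_n\le2\|\Phi\|_2$. By (5) and a direct expansion,
$$
\begin{aligned}
T_n&=3x_n(1-x_n)+3\sum_{j\ge1}x_jx_{j+n}(x_j-x_{j+n}),\\
s_n^2&=2+2\|x\|_2^2-2x_n-2\sum_{j\ge1}x_jx_{j+n}.
\end{aligned}
$$

For (b) take $x=\mathbf 1_F/(2\sqrt N)$. Every term of the sum in $T_n$ vanishes. For $n\in F$ we get $T_n\ge3/(4\sqrt N)$ and $s_n^2\le5/2$. Thus $T_n/s_n^3>3/(16\sqrt N)$. A small change of $a_0$ makes $\sum a_i\ne0$ and keeps this ratio above $1/(6\sqrt N)$ on $F$.

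For (c), Young's inequality shows that $x\mapsto(T_n)$ is a continuous polynomial map from $\ell^2$ to $\ell^2$. The map $x\mapsto(s_n^2)$ is a continuous polynomial map into $\ell^\infty$, and its value at $0$ is the constant sequence $2$. So $x\mapsto(T_n/s_n^3)$ is a $C^1$ map from a neighborhood of $0$ in $\ell^2$ into $\ell^2$. It vanishes at $0$ and has derivative $3\cdot2^{-3/2}I$ there. By the inverse function theorem its image contains a ball around $0$. $\square$

### 5.2 Proof of Theorem 2

*Upper bounds.* Since $\Delta_mb_n=\Delta_nb_m$, we have $\|\Delta_mb_n\|_2\le2s_m$. As in the classical proof of the central limit theorem,
$$
2\|b_n\|_\infty^2\le\sum_j|b_n(j+1)^2-b_n(j)^2|\le2s_n\|\Delta_1b_n\|_2\le4s_1s_n .
$$
The bound in (a) follows from $|T_n|\le\|b_n\|_\infty s_n^2$.

For (b) we use the usual proof of the Besov embedding. Let $P_m=m^{-1}\sum_{h=0}^{m-1}\tau_h$. Interpolating between $\ell^2$ and $\ell^\infty$ gives $\|P_mx\|_3\le m^{-1/6}\|x\|_2$. Also $P_{2m}-P_m=\frac12P_m\Delta_m$. With $2^J\le n<2^{J+1}$, telescoping gives
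$$
\|b_n\|_3\le2^{-J/6}s_n+\sum_{j<J}2^{-j/6}s_{2^j}=O(n^{d+1/3}),
$$
because $d>-1/3$. Hence $|T_n|/s_n^3=O(n^{-1/2})$.

*An elementary estimate.* Let $\psi$ vanish on $j\le0$, and be nonnegative and nonincreasing with limit $0$ on $j\ge1$. For $j\ge1$ we have $(\psi(j)-\psi(j+m))^2\le\psi(j)^2-\psi(j+m)^2$. Therefore
$$
\sum_{j\le m}\psi(j)^2\le\|\Delta_m\psi\|_2^2\le2\sum_{j\le m}\psi(j)^2 . \tag{9}
$$
Taking $\Phi=\psi\notin\ell^2$ produces the slowly diverging variances of Remark 2.

*The construction.* Start from a causal $\Phi^{(0)}$ with standard deviations $v_m\to\infty$. In case (b), use FARIMA$(0,d,0)$, for which $v_m^2\sim cm^{1+2d}$. We shall set $\Phi^{(l)}=\Phi^{(l-1)}+\phi_l$, where $\phi_l$ has finite support in the positive integers. Superscripts will indicate the stage. At every stage $s_m^{(l)}-v_m$ is bounded in $m$, so $s_m^{(l)}\sim v_m$.

At stage $l$ we choose, in this order, a number $x_l\in(0,2^{-l}]$, an integer $n=n_l>n_{l-1}$, and a nonzero $\psi\ge0$ supported in $\{1,\dots,n\}$. Put
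$$
\phi_l=\pm\tau_{-R}(\psi+2\tau_{-n}\psi).
$$
Then $\|\Delta_m\phi_l\|_2\le3\|\Delta_m\psi\|_2$ for all $m$. Moreover
$$
\Delta_n(\psi+2\tau_{-n}\psi)=\tau_n\psi+\psi-2\tau_{-n}\psi,
$$
and the three terms on the right have disjoint supports. The squares of this sequence sum to $6\|\psi\|_2^2$, and its cubes sum to $-6\|\psi\|_3^3$.

Each $b_m^{(l-1)}$ tends to $0$ at infinity. So, as $R\to\infty$ with $m$ fixed,
$$
(s_m^{(l)})^2\to(s_m^{(l-1)})^2+\|\Delta_m\phi_l\|_2^2,\qquad T_n^{(l)}\to T_n^{(l-1)}\mp6\|\psi\|_3^3 .
$$
Choose the sign so that the last two terms do not cancel. For large $R$ we then have
$$
\frac{|T_n^{(l)}|}{(s_n^{(l)})^3}\ge\frac{5\|\psi\|_3^3}{(s_n^{(l-1)}+3\|\psi\|_2)^3},
\qquad s_m^{(l)}\ge2^{-2^{-l}}s_m^{(l-1)}\ \text{ for all }m. \tag{10}
$$
To justify the second inequality, note that $\|\Delta_m\phi_l\|_2\le6\|\psi\|_2$ and $s_m^{(l-1)}\to\infty$. Thus it holds, whatever $R$ is, outside a fixed finite set of $m$. On that finite set it holds for large $R$, by the limit above.

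In case (a) let $W=\lceil v_n\rceil$ and $\psi(j)=x_lW^{-1/2}(W-|j-W|)_+$. By the mean ergodic theorem $v_n=o(n)$, so the support condition holds for large $n$. We have
$$
\|\Delta_1\psi\|_2=\sqrt2x_l,\qquad\|\psi\|_2\le\sqrt2x_lW,\qquad\|\psi\|_3^3\ge x_l^3W^{5/2}/4 .
$$
For large $n$, (10) gives $|\beta_n^{(l)}|\ge c|\eta|x_l^3v_n^{-1/2}$ with an absolute $c>0$. Choose $n_l$ so large that this exceeds $\delta_{n_l}v_{n_l}^{-1/2}$.

In case (b) let $\psi(j)=x_lj^d$ for $1\le j\le n$. By (9),
$$
\|\Delta_1\psi\|_2\le\sqrt2x_l,\qquad\|\Delta_m\psi\|_2\le C_dx_lm^{d+1/2}\ \text{ for all }m.
$$
Also $\|\psi\|_2\le C_dx_ln^{d+1/2}$. For large $n$, (10) gives
$$
\sqrt n|\beta_n^{(l)}|\ge c_d|\eta|x_l^3\,n^{-1-3d}\sum_{j\le n}j^{3d}.
$$
The right side tends to infinity because $d\le-1/3$. Choose $n_l$ so that it exceeds $l$.

In both cases $\|a^{(l)}-a^{(l-1)}\|_2\le5x_l$, so $a^{(l)}$ converges in $\ell^2$ to a causal filter $a$. The strict inequality obtained at $n_l$ holds on an $\ell^2$ neighborhood of $a^{(l)}$. We take the later $x_i$ so small that $a$ lies in this neighborhood. By (10), $s_m\ge v_m/2$ for all $m$, which proves (a).

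In case (b),
$$
m^{-d-1/2}|s_m-v_m|\le\sum_lm^{-d-1/2}\|\Delta_m\phi_l\|_2 .
$$
The $l$th term is at most $3C_d2^{-l}$ and tends to $0$ as $m\to\infty$. Dominated convergence gives $s_m\sim v_m$, which proves (b). $\square$

### 5.3 Proof of Theorem 3

Let $Y_1,Y_2,Y_3$ be independent standard Cauchy variables. For a complex function $f$ on $\mathbb R^2$ put
$$
\|f\|_*^2=\mathbb E|f(Y_1,Y_2)|^2,\qquad\Lambda(f)=\mathbb E\,f(Y_1,Y_2)f(Y_2,Y_3)f(Y_3,Y_1).
$$
Two applications of the Cauchy–Schwarz inequality give the Loomis–Whitney (1949) inequality
$$
\mathbb E|f(Y_1,Y_2)g(Y_2,Y_3)h(Y_3,Y_1)|\le\|f\|_*\|g\|_*\|h\|_* . \tag{11}
$$
In particular, $\Lambda$ is continuous for $\|\cdot\|_*$.

Write $r=e^{-2t}$ and $f_t(x,y)=A(t(x-y))$. We claim that
$$
\mathcal A_r(T_n)=\Lambda(f_t),\qquad\mathcal A_r(s_n^2)=\|f_t\|_*^2 . \tag{12}
$$
Suppose first that $a$ has finite support. Let
$$
D(i,j,k)=\max(i,j,k)-\min(i,j,k)=\tfrac12\big(|i-j|+|j-k|+|k-i|\big).
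$$
Counting the windows of length $n$ that contain $i,j,k$ gives
$$
T_n=\sum_{i,j,k} a_ia_ja_k\,(n-D(i,j,k))_+ .
$$
Now $\mathcal A_r((n-D)_+)=r^D$, and
$$
\mathbb E\exp\{\mathrm it[i(Y_1-Y_2)+j(Y_2-Y_3)+k(Y_3-Y_1)]\}=r^{D(i,j,k)} .
$$
This proves the first identity. In the same way, both sides of the second equal $\sum a_ia_jr^{|i-j|}$.

The general case follows by approximation in $\ell^2$. On the left we use $s_n\le n\|a\|_2$ and $|T_n|\le s_n^3$. On the right we use (11) and the fact that $t(Y_1-Y_2)$ modulo $2\pi$ has a bounded density.

Inequality (3) follows from (11) and (12). For i.i.d. data $T_n=s_n^2=n$, and equality holds.

For the last assertion, put $M_r=\mathcal A_r(s_n^3/\sqrt n)$. Since $s_n+s_{n+1}\ge s_1>0$,
$$
\frac{M_r}{(1-r)^2}\to\sum_n\frac{s_n^3}{\sqrt n}=\infty\qquad\text{as }r\uparrow1. \tag{13}
$$
Jensen's inequality, with the probability weights $(1-r)^2nr^{n-1}$, gives $[\mathcal A_r(s_n^2)]^{3/2}\le M_r$.

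Suppose that $\sqrt nT_n/s_n^3\ge c>1$ for all large $n$. Then
$$
M_r\ge\mathcal A_r(T_n)\ge cM_r-O((1-r)^2),
$$
which contradicts (13). Apply the same argument to $-a$ for the other sign. $\square$

### 5.4 Proof of Theorem 4

*Step 1: reduction to $\Lambda$.* We use Karamata's Abelian theorem (Bingham, Goldie and Teugels (1987), Section 1.7). If a positive sequence $x_n$ is regularly varying with index $\alpha>-1$, then
$$
\sum_n r^nx_n\sim\Gamma(1+\alpha)(1-r)^{-1}x_{\lfloor1/(1-r)\rfloor}\qquad\text{as }r\uparrow1 .
$$
Apply this to $s_n^2$ and to $s_n^3/\sqrt n$, whose indices are $1+2d$ and $1+3d$. As $t\downarrow0$ we obtain
$$
\frac{\|f_{ct}\|_*^2}{\|f_t\|_*^2}\to c^{-2d}\quad(c>0),\qquad
\frac{\|f_t\|_*^3}{M_r}\to Q(d):=\frac{\Gamma(2+2d)^{3/2}}{\Gamma(2+3d)} . \tag{14}
$$
If $\sqrt n\beta_n\to\kappa$, then (13) implies $\eta\mathcal A_r(T_n)/M_r\to\kappa$. Therefore
$$
\kappa=\eta\,Q(d)\lim_{t\downarrow0}\Lambda(f_t/\|f_t\|_*). \tag{15}
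$$

*Step 2: the extremal function.* Let $U=Y_1-Y_2$, which has density $q(u)=2/(\pi(4+u^2))$. Put
$$
g(x,y)=\frac{|x-y|^{-d}}{(\mathbb E|U|^{-2d})^{1/2}}.
$$
We show that
$$
\limsup_{t\downarrow0}|\Lambda(f_t/\|f_t\|_*)|\le\Lambda(g). \tag{16}
$$
Consider the symmetric probability measures
$$
\nu_t(du)=\frac{|A(tu)|^2q(u)\,du}{\|f_t\|_*^2},\qquad\nu(du)=\frac{|u|^{-2d}q(u)\,du}{\mathbb E|U|^{-2d}} .
$$
The density of $cU$ is $h_cq$, where $h_c(u)=c(4+u^2)/(4c^2+u^2)$. By (14),
$$
\int h_c\,d\nu_t\to c^{-2d}=\int h_c\,d\nu\qquad\text{for every }c>0 .
$$
The closed span of the $h_c$ in $C([0,\infty])$ is the closed span of $1$ and the functions $(z+u^2)^{-1}$, $z>0$. By partial fractions it is an algebra, and it separates points. By the Stone–Weierstrass theorem it is all of $C([0,\infty])$. Since the measures are symmetric and $\nu$ has no mass at infinity, $\nu_t\to\nu$ weakly on $\mathbb R$.

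Fix a finite partition $\mathcal I$ of $\mathbb R$ into nondegenerate intervals. For $I,J\in\mathcal I$ let
$$
m_t(I,J)=\frac{\mathbb E[|f_t(Y_1,Y_2)|^2;\,Y_1\in I,\,Y_2\in J]}{\|f_t\|_*^2}
=\int\mathbb P(Y_1\in I,Y_2\in J\mid U=u)\,\nu_t(du).
$$
The conditional probability is bounded. It is also continuous, being a convolution of two $L^2$ functions divided by $q$. Thus
$$
m_t(I,J)\to\mathbb E[g(Y_1,Y_2)^2;\,Y_1\in I,\,Y_2\in J].
$$
Applying (11) separately on each box gives
$$
|\Lambda(f_t/\|f_t\|_*)|\le\sum_{I,J,J'\in\mathcal I}\sqrt{m_t(I,J)\,m_t(J,J')\,m_t(J',I)}\;\longrightarrow\;\Lambda(g_{\mathcal I}),
$$
where $g_{\mathcal I}\ge0$ and $g_{\mathcal I}^2$ is the conditional expectation of $g^2$ given the cells $I\times J$.

Along refining partitions that generate the Borel sets, $g_{\mathcal I}^2\to g^2$ in $L^1$. Hence $\|g_{\mathcal I}-g\|_*\to0$, and the continuity of $\Lambda$ proves (16).

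*Step 3: evaluation.* We have $\mathbb E|U|^{-2d}=2^{-2d}/\cos\pi d$. The Cauchy form of Selberg's integral (Forrester and Warnaar (2008), Section 1) states, in dimension three and for $-1/3<z<1/4$, that
$$
\mathbb E\prod_{i<j}|Y_i-Y_j|^{2z}=2^{6z}\prod_{j=0}^2\frac{\Gamma(1-(2+j)z)\,\Gamma(1+(j+1)z)}{\Gamma(1-jz)^2\,\Gamma(1+z)} .
$$
(Selberg's integral has also been used to evaluate third cumulants of quadratic long memory limits; see Moldavskaya (2026).) Taking $z=-d/2$ gives $Q(d)\Lambda(g)=K(d)$. With (15) and (16), this proves the bound in (a).

By (11), $\Lambda(g)\le1$. Strict log-convexity of $\Gamma$ gives $\Gamma(2+2d)^3<\Gamma(2)\Gamma(2+3d)^2$ for $d\ne0$. Hence $K(d)<1$ for $d\neq0$, while $K(0)=1$.

*Step 4: the effect of the phase.* Suppose that
$$
|A(\lambda)|\le C|\lambda|^{-d}\ \text{ on }[-\pi,\pi],\qquad|\lambda|^dA(\lambda)\to e^{\pm\mathrm i\theta}\ \text{ as }\lambda\to0^\pm . \tag{17}
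$$
Dominated convergence in $s_n^2=(2\pi)^{-1}\int_{-\pi}^{\pi}|B_n|^2$ gives $s_n^2\sim cn^{1+2d}$ with $c>0$.

Moreover,
$$
t^df_t(x,y)\to|x-y|^{-d}e^{\mathrm i\theta\operatorname{sgn}(x-y)}\qquad\text{in }\|\cdot\|_* .
$$
Indeed, dominated convergence applies on $|x-y|\le\pi/t$. The rest contributes at most
$$
Ct^{1+2d}\int_{|\lambda|>\pi}|A(\lambda)|^2\lambda^{-2}\,d\lambda\to0
$$
to the squared norm of $t^df_t$.

The signs of $Y_1-Y_2$, $Y_2-Y_3$ and $Y_3-Y_1$ sum to $\pm1$, and this sum changes sign under $Y\mapsto-Y$. Consequently $\Lambda(f_t/\|f_t\|_*)\to\Lambda(g)\cos\theta$. By (15), if $\sqrt n\beta_n$ converges, its limit is $\eta K(d)\cos\theta$.

It remains to exhibit, for each $\theta$, a filter satisfying (17) for which $n^{-1-3d}T_n$ converges.

*Step 5: the case $d>-1/3$.* Here any filter satisfying (17) will do. We have
$$
T_n=\frac1{(2\pi)^2}\iint_{[-\pi,\pi]^2}B_n(\lambda)B_n(\mu)B_n(-\lambda-\mu)\,d\lambda\,d\mu .
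$$
The functions $n^{-1-d}B_n(u/n)\mathbf 1_{\{|u|\le\pi n\}}$ converge pointwise for $u\ne0$. They are dominated by $C|u|^{-d}\min(1,|u|^{-1})$, which lies in $L^{3/2}(\mathbb R)$. So they converge in $L^{3/2}$. By Young's inequality, the part of the integral with $|\lambda+\mu|\le\pi$, divided by $n^{1+3d}$, converges.

On the remaining part, $|\lambda|>\pi/2$ or $|\mu|>\pi/2$, and the corresponding factor is bounded. This part is therefore
$$
O(\|B_n\|_{L^1[-\pi,\pi]}^2)=O(n^{2\max(d,0)}\log^2n)=o(n^{1+3d}).
$$
For (b), take $A(\lambda)=|1-e^{\mathrm i\lambda}|^{-d}e^{\mathrm i\theta\operatorname{sgn}\lambda}$ on $(-\pi,\pi)$. This filter has real coefficients and the FARIMA$(0,d,0)$ spectral density. For (c), take $A(\lambda)=(1-e^{\mathrm i\lambda})^{-d}$, which satisfies (17) with $\theta=\pi d/2$.

*Step 6: the case $d\le-1/3$.* Choose real $\alpha,\alpha'$ with $\alpha e^{\mathrm i\pi d/2}+\alpha'e^{-\mathrm i\pi d/2}=e^{\mathrm i\theta}$, and let
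$$
A(\lambda)=\alpha(1-e^{\mathrm i\lambda})^{-d}+\alpha'(1-e^{-\mathrm i\lambda})^{-d}.
$$
Then (17) holds, and $(\alpha,\alpha')=(1,0)$ is FARIMA$(0,d,0)$.

Take $\Phi(j)=\sum_{i<j}a_i$. The standard asymptotics of the binomial coefficients give $a_j=O(|j|^{d-1})$ and
$$
\Gamma(1+d)\,|j|^{-d}\Phi(j)\to
\begin{cases}\alpha,&j\to+\infty,\\-\alpha',&j\to-\infty.\end{cases}
$$
Thus (5) applies and writes $n^{-1-3d}T_n$ as a Riemann sum in $x=j/n$. The summands converge pointwise. They are dominated by multiples of $|x|^{2d}$ near $0$, of $|x+1|^{2d}$ near $-1$, and of $|x|^{3d-1}$ at infinity. All three are integrable there, because $-1/2<d<0$. So the sum converges, which completes the proof of (b) and (c). $\square$
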